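\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\bbT}{\mathbb{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bk}{{\boldsymbol{k}}}
\newcommand{\bw}{{\boldsymbol{w}}}
\newcommand{\bnu}{{\boldsymbol{\nu}}}
\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\size}{size}
\DeclareMathOperator{\dep}{depth}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\mult}{mult}
\DeclareMathOperator{\soft}{soft}

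\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\begin{document}
\title{Neural operator surrogates:\\ the exact order of the worst-case error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The worst-case error of ReLU surrogates for holomorphic maps between separable
Hilbert spaces is determined up to constant factors. Inputs and outputs are
represented in frames and have smoothness $s$ and $t$. For networks of size
$N$, Herrmann, Schwab and Zech proved the bound $N^{-\min\{s-1,t\}+\delta}$ on
Hilbert cubes and on balls, for $s>1$ and every $\delta>0$. For smoothness
scales of Sobolev type we obtain $N^{-\min\{s-1/2,t\}}$ on cubes, for all
$s>1/2$, and $N^{-\min\{s,t\}}$ on balls, for all $s>0$. There is no $\delta$
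and no logarithmic factor, and for Riesz bases there are matching lower
bounds. Whenever the input smoothness limits the rate, linear methods and
networks with parameters of polylogarithmic precision miss this order by more
than every power of $\log N$. We apply the result to a diffusion equation on
the torus.
\end{abstract}

\section{Introduction}\label{sec:intro}
A common way to emulate a map $\cG$ between function spaces is to expand its
argument in a fixed system, pass the coefficients through a neural network
(NN), and use the outputs as coefficients in a second system. A network with
$N$ nonzero parameters reads at most $N$ coefficients and writes at most $N$
coefficients. Truncation of the two expansions is therefore an unavoidable
source of error. One would expect the approximation of the nonlinear map in
between to cause a further loss. We show that for holomorphic $\cG$ this loss
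is only a constant factor.

\subsection{Existing results}\label{sec:existing}
Dimension-independent rates for holomorphic maps go back to the theory of
sparse polynomial expansions, see \cite{CDS}, and were transferred to ReLU NNs
in \cite{SZ}. Our starting point is the main theorem of Herrmann, Schwab and
Zech \cite[Sec.~3.2]{HSZ}. It concerns maps between Hilbert spaces $\cX$ and
$\cY$ which are holomorphic near a cube $C_r^s(\cX)$ of inputs, and bounded
there in a smoother space $\cY^t$. For $s>1$ and $t,\delta>0$ it provides ReLU
NNs $\Phi_N$ of size $O(N)$ with
\begin{equation}\label{eq:HSZ}
 \sup_{a\in C_r^s(\cX)}\|\cG(a)-\cD(\Phi_N(\cE a))\|_\cY
 \le C_\delta N^{-\min\{s-1,t\}+\delta},
\end{equation}
where $\cE$ and $\cD$ are the encoder and the decoder. The same exponent is
obtained on balls of $\cX^s$, and $\min\{s-1/2,t\}-\delta$ is obtained in mean
square. This framework has since been used for statistical learning
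\cite{RWZ}, for shape-to-solution maps \cite{HS}, and for Gaussian inputs
\cite{MMSZ}. The recent account \cite[Sec.~6.3.2]{SWZ} still has the worst-case
exponent of \eqref{eq:HSZ}.

Lower bounds are known for classes defined by $(\boldsymbol b,\varepsilon)$-holomorphy
\cite{ADM,HWZ}. In particular, Hoang, Wang and Zech \cite{HWZ} show that
$\min\{s-1,t\}$ governs the metric entropy in the supremum norm when $\cG$ is
only required to be bounded on an $\ell^1$-neighbourhood of the cube. That
class is larger than the one in \cite{HSZ}, and the optimal rates for the
latter are posed as an open question in \cite[Rmk.~2.3]{HWZ}.

The closest work in terms of technique concerns Kolmogorov widths. Cohen and
DeVore \cite{CD} proved that a holomorphic map lowers the decay exponent of the
widths of a compact set by essentially at most one. Li and Zhang \cite{LZ}
reduced this to an arbitrarily small loss by a dyadic block decomposition of
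multilinear Taylor expansions, and showed that some loss is unavoidable.
Widths of the image measure the dimension of a suitable output space. They do
not account for the cost of computing the coefficients.

\subsection{Contributions}\label{sec:contr}
Theorems~\ref{thm:main} and~\ref{thm:lower} show that the best worst-case error
of ReLU surrogates of size $N$ is equivalent to the error of truncating the
encoder and the decoder after $N$ terms. For weights $w_j\simeq1/j$, which
generate the usual Sobolev scales, the comparison with \cite{HSZ} is as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l|l}
inputs & upper bound in \cite{HSZ} & exact order\\ \hline
cube $C_r^s(\cX)$ & $N^{-\min\{s-1,t\}+\delta}$, \ $s>1$ & $N^{-\min\{s-1/2,t\}}$, \ $s>1/2$\\
ball $B_r(\cX^s)$ & $N^{-\min\{s-1,t\}+\delta}$, \ $s>1$ & $N^{-\min\{s,t\}}$, \ $s>0$
\end{tabular}
\end{center}
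The architecture and the notion of size are those of \cite{HSZ}. The upper
bounds hold for arbitrary frames, with depth $O(N^\theta)$ for any fixed
$\theta>0$, and under a Gevrey condition which is weaker than holomorphy.

The larger exponents come from a dyadic Taylor expansion, an idea that is due
in the context of widths to \cite{LZ}. Such an expansion leaves a factor
$N^\delta$, and most of our work goes into removing it. This cannot be done by
a better count of monomials. Theorem~\ref{thm:spectral} shows that polynomial
surrogates lose more than any power of $\log N$ if the input smoothness limits
the rate. The network must therefore evaluate polynomials which have more
coefficients than it has parameters. Moreover, it must do so at every input,
and at an average cost of $O(1)$ parameters per input and output coordinate.

We achieve this by reducing the evaluation to matrix-vector products, for which
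several matrix entries are stored in one weight. The construction combines
known devices. These are Kronecker substitution and bit extraction
\cite{BMM,Yar,VYS}, shifted grids and medians \cite{LSYZ}, the correction of
sparse errors from a syndrome \cite{CT}, and iterated soft thresholding with
incoherent matrices \cite{CLWY}. We prove the versions that we need.

\subsection{Layout of this text}
Section~\ref{sec:setting} describes the surrogates and the sets of inputs.
The results are stated in Section~\ref{sec:main}. The upper bound is proved in
Section~\ref{sec:proof}, and the lower bounds in Section~\ref{sec:lower}.
Section~\ref{sec:example} treats an elliptic equation, and
Section~\ref{sec:concl} lists some open points.

\subsection{Notation}
The symbol $\|\cdot\|$ denotes the norm of $\R^n$ or $\ell^2=\ell^2(\N)$ and the
induced norms of linear and multilinear maps. The Frobenius norm is
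$\|\cdot\|_F$. The projection of $\ell^2$ onto the first $n$ coordinates is
$P_n$, with $P_0=0$. For $m\ge0$, the projection onto the coordinates in
$I_m:=\{2^m,\dots,2^{m+1}-1\}$ is $\Pi_m$. We identify the ranges with $\R^n$
and $\R^{2^m}$. A subscript $\C$ indicates complexification. The relations
$\lesssim$, $\gtrsim$ and $\simeq$ hide constants which depend only on fixed
data, and never on dimensions, accuracies or network sizes.

\section{Setting}\label{sec:setting}
We work in the setting of \cite{HSZ}, with real separable Hilbert spaces $\cX$
and $\cY$.

\subsection{Framework}\label{sec:framework}
A \emph{ReLU NN} is a map
$\Phi=A_D\circ\relu\circ A_{D-1}\circ\dots\circ\relu\circ A_1$, where the $A_i$
are affine maps between Euclidean spaces and $\relu(u)=\max\{u,0\}$ acts on
each component. Its \emph{depth} is $D$. Its \emph{size} is the total number of
nonzero weights and biases. There are no skip connections. We let $\Phi$ act on
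$\ell^2$ by ignoring surplus input coordinates and appending zeros to the
output.

The following standard rules result from $u=\relu(u)-\relu(-u)$.
\begin{itemize}
\item A composition of any number of NNs is a NN. The depths add, and the size
is at most four times the sum of the sizes.
\item NNs of equal depth can be run in parallel, with shared inputs and summed
outputs if desired. The size is at most the sum of the sizes.
\item The depth of a NN can be increased by $D'$ by composing it with identity
layers, either at the input or at the output. These layers have size $O(nD')$,
where $n$ is the dimension on the chosen side.
\end{itemize}

\subsection{Encoder and decoder}
Let $(\psi_j)_{j\in\N}$ and $(\eta_j)_{j\in\N}$ be frames of $\cX$ and $\cY$,
with canonical dual frames $(\tilde\psi_j)$ and $(\tilde\eta_j)$, see
\cite{Chr}. The linear maps
\[
 \cE a:=(\langle a,\tilde\psi_j\rangle)_{j},\qquad
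 \cS x:=\sum_j x_j\psi_j,\qquad
 \cA b:=(\langle b,\tilde\eta_j\rangle)_{j},\qquad
 \cD y:=\sum_j y_j\eta_j
\]
between $\cX$, respectively $\cY$, and $\ell^2$ are bounded, and
$\cS\cE=I_\cX$, $\cD\cA=I_\cY$. For Riesz bases we also have
$\cE\cS=\cA\cD=I_{\ell^2}$. A NN $\Phi$ defines the surrogate
$\cD\circ\Phi\circ\cE$.

\subsection{Smoothness scales}
Fix a positive, nonincreasing sequence $\bw=(w_j)_{j\in\N}$ which belongs to
$\ell^{1+\epsilon}$ for every $\epsilon>0$. The spaces $\cX^s$ and $\cY^t$ are
defined by the norms
\[
 \|a\|_{\cX^s}^2=\sum_j w_j^{-2s}|\langle a,\tilde\psi_j\rangle|^2,\qquad
 \|b\|_{\cY^t}^2=\sum_j w_j^{-2t}|\langle b,\tilde\eta_j\rangle|^2 .
\]
We call $\bw$ \emph{regular} if for every $\epsilon>0$ there is $C_\epsilon$
with $w_i\le C_\epsilon(j/i)^{1+\epsilon}w_j$ for all $i\le j$. This includes
$w_j\simeq j^{-1}\log(1+j)^{b}$ for every $b\in\R$.

Fix $r,t>0$. We treat two sets of coefficient sequences at the same time:
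\begin{align*}
 \text{cube:}\quad&K:=\{x\in\ell^2: |x_j|\le rw_j^s\text{ for all }j\},
   && s>\tfrac12, &&\sigma:=s-\tfrac12,\\
 \text{ball:}\quad&K:=\Big\{x\in\ell^2: \sum_j w_j^{-2s}x_j^2\le r^2\Big\},
   && s>0, &&\sigma:=s .
\end{align*}
In both cases $K$ is compact and convex, and it is invariant under
multiplication of the coordinates by numbers in $[-1,1]$. The set of inputs
$\cK:=\{a\in\cX:\cE a\in K\}$ is the cube $C_r^s(\cX)$, respectively the ball
$B_r(\cX^s)$, of \cite{HSZ}. It is contained in $\cS K$, with equality for
Riesz bases. For maps with values in $\cY$ we write
$\|\cG\|_{\cK}:=\sup_{a\in\cK}\|\cG(a)\|_\cY$. Set
\begin{equation}\label{eq:en}
 \alpha_n:=\sup_{x\in K}\|x-P_{n-1}x\|,\qquad
 e_n:=\alpha_n+w_n^t,\qquad \kappa:=\min\{\sigma,t\}.
\end{equation}
Thus $\alpha_n=r(\sum_{j\ge n}w_j^{2s})^{1/2}$ for the cube and
$\alpha_n=rw_n^s$ for the ball. We call $e_n$ the \emph{truncation error}. If
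$w_j\simeq1/j$, then $e_n\simeq n^{-\kappa}$.

\begin{lemma}\label{lem:weights}
Let $\epsilon>0$. Then $\alpha_n\lesssim n^{-\sigma+\epsilon}$ and
$e_n\lesssim n^{-\kappa+\epsilon}$. If $\bw$ is regular, then for $n\le N$
\[
 \alpha_n\lesssim (N/n)^{\sigma+\epsilon}\alpha_N,\qquad
 e_n\lesssim (N/n)^{\kappa+\epsilon}e_N .
\]
\end{lemma}
\begin{proof}
The first two bounds follow from $nw_n^{1+\epsilon'}\le\sum_jw_j^{1+\epsilon'}$
with small $\epsilon'>0$. Let $\bw$ be regular. For the ball, the bound on
$\alpha_n/\alpha_N$ is immediate. For the cube, put $q=\lceil N/n\rceil$ and
group the indices $j\ge qn$ into the intervals $[qi,qi+q)$, $i\ge n$. This gives
\[
 \alpha_N^2\ge r^2q\sum_{i\ge n}w_{2qi}^{2s}
 \gtrsim q^{1-2s(1+\epsilon')}\alpha_n^2,
\]
as required. Also $w_n^t\lesssim(N/n)^{t+\epsilon}w_N^t$, which settles the
case $\sigma=t$. Taking $n=1$ and using the upper bounds shows
$\alpha_N=N^{-\sigma+o(1)}$ and $w_N^t=N^{-t+o(1)}$. Hence $e_n\simeq\alpha_n$
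if $\sigma<t$, and $e_n\simeq w_n^t$ if $t<\sigma$. The bound on $e_n/e_N$
follows in these cases too.
\end{proof}

\section{Main results}\label{sec:main}
Let $O_\C\subseteq\cX_\C$ be an open set containing $\cS K$, and let $M>0$. We
denote by $\cH=\cH(O_\C,M)$ the class of holomorphic maps $\cG:O_\C\to\cY_\C$
which are real for real arguments and satisfy
\[
 \sup_{a\in O_\C}\|\cG(a)\|_{\cY^t_\C}\le M .
\]
For the cube and $s>1$, this is the hypothesis under which \eqref{eq:HSZ} was
proved. Our upper bound needs only the following condition on real derivatives.

\begin{assumption}\label{ass}
The $\cY$-valued map $\cG$ is infinitely Fr\'echet differentiable on a
neighbourhood of $\cS K$ in $\cX$. There are $M,R>0$ and
$1\le\gamma<1+\sigma$ such that
\[
 \|D^k\cG(a)[h_1,\dots,h_k]\|_{\cY^t}\le MR^k(k!)^\gamma
 \|h_1\|_\cX\cdots\|h_k\|_\cX
\]
for all $k\ge0$, $a\in\cS K$ and $h_1,\dots,h_k\in\cX$.
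\end{assumption}

\begin{lemma}\label{lem:hol}
Every $\cG\in\cH(O_\C,M)$ satisfies Assumption~\ref{ass} with $\gamma=1$, the
same $M$, and a constant $R$ which does not depend on $\cG$.
\end{lemma}
\begin{proof}
By compactness, $O_\C$ contains the closed $\rho$-neighbourhood of $\cS K$ for
some $\rho>0$. Let $k\ge1$, $a\in\cS K$ and $\|h_i\|_\cX=1$. The map
$\zeta\mapsto(w_j^{-t}\langle\cG(a+\sum_i\zeta_ih_i),\tilde\eta_j\rangle)_{j\le n}$
is holomorphic near the polydisc $|\zeta_i|\le\rho/k$, and its Euclidean norm
is at most $M$. By Cauchy's formula, its derivative
$\partial_{\zeta_1}\cdots\partial_{\zeta_k}$ at $0$ has norm at most
$M(k/\rho)^k\le M(\mathrm e/\rho)^kk!$. Let $n\to\infty$.
\end{proof}

\subsection{Worst-case error for NN operator surrogates}
The first theorem says that a network of size $N$ attains the truncation error
\eqref{eq:en}.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, let $\bw$ be regular, and let $\theta>0$. There
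is a constant $C$ such that for each $N\in\N$ some ReLU NN $\Phi_N$ satisfies
\begin{equation}\label{eq:main}
 \size(\Phi_N)\le N,\qquad \dep(\Phi_N)\le CN^\theta,\qquad
 \|\cG-\cD\circ\Phi_N\circ\cE\|_\cK\le CMe_N .
\end{equation}
Without regularity of $\bw$, the same holds for every $\delta>0$ with
$N^{-\kappa+\delta}$ in place of $e_N$ and with $C$ depending on $\delta$.
In both cases $C$ depends on $\cG$ only through $R$ and $\gamma$.
\end{theorem}

\begin{corollary}\label{cor:main}
Let $w_j\simeq1/j$ and $\cG\in\cH$. There are ReLU NNs $\Phi_N$ of size at most
$N$ such that, in the case of the cube and of the ball respectively,
\begin{align*}
 \sup_{a\in C_r^s(\cX)}\|\cG(a)-\cD(\Phi_N(\cE a))\|_\cY
   &\lesssim N^{-\min\{s-1/2,\,t\}},\\
 \sup_{a\in B_r(\cX^s)}\|\cG(a)-\cD(\Phi_N(\cE a))\|_\cY
   &\lesssim N^{-\min\{s,\,t\}} .
\end{align*}
\end{corollary}

For these weights, the first estimate also gives the mean-square bound of
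\cite[Sec.~3.3]{HSZ} with $\delta=0$, for every probability measure on the
cube. The next result shows that \eqref{eq:main} cannot be improved.

\begin{theorem}\label{thm:lower}
Let both frames be Riesz bases, let $\bw$ be regular, and let $O_\C$ be
bounded. Then
\[
 \sup_{\cG\in\cH}\ \inf_{\size(\Phi)\le N}
 \|\cG-\cD\circ\Phi\circ\cE\|_\cK\simeq e_N,\qquad N\in\N,
\]
where the infimum is over ReLU NNs of arbitrary depth.
\end{theorem}

\subsection{Worst-case error for spectral and finite-precision surrogates}
The networks in Theorem~\ref{thm:main} have some weights with very many
significant digits. In general this is necessary.

\begin{theorem}\label{thm:spectral}
Let both frames be Riesz bases, let $w_j\simeq1/j$, and let $O_\C$ be bounded.
For every $b>0$ there is $c>0$ with the following property. If $n\ge2$ and
$\Sigma$ is a union of at most $2^n$ linear spaces of maps $\cK\to\cY$, each of
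dimension at most $n$, then
\[
 \sup_{\cG\in\cH}\ \inf_{\tilde\cG\in\Sigma}\|\cG-\tilde\cG\|_\cK
 \ge c\,n^{-\sigma}(\log n)^b .
\]
\end{theorem}

Fix $b'>0$ and take $n\simeq N(\log N)^{b'}$. The theorem then applies to every
$N$-dimensional space of polynomial surrogates, to best $N$-term approximation
from a fixed dictionary with $\exp((\log N)^{b'})$ elements, and to every
family of NNs described by $N(\log N)^{b'}$ bits. If $t\ge\sigma$, the errors of
all these methods over $\cH$ exceed the order in Theorem~\ref{thm:lower} by more
than any power of $\log N$. For Kolmogorov widths of holomorphic images, the
failure of the endpoint rate was shown in \cite{LZ}.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
We will write $\cA\circ\cG\circ\cS$ as a sum of terms $F(x)z$, where $z$ is a
dyadic block of $x$ and $F(x)$ is a matrix. After the auxiliary results, we
treat one such term in Section~\ref{sec:particular} and sum the terms in
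Section~\ref{sec:general}.

Let $\sigma_0\in(\gamma-1,\sigma)$; it will be specified in
Section~\ref{sec:general}. By Lemma~\ref{lem:weights} there is $C_K\ge1$ with
\begin{equation}\label{eq:tail}
 \alpha_n\le C_Kn^{-\sigma_0},\qquad n\in\N .
\end{equation}
Put $K_n:=P_nK\subset\R^n$. A map $F$ with values in a finite-dimensional normed
space is called \emph{$R$-smooth on $K_n$} if it is $C^\infty$ near $K_n$ and
$\|D^kF(x)\|\le R^k(k!)^\gamma$ for all $k\ge0$ and $x\in K_n$.

\subsection{Auxiliary results}
\subsubsection{Local Taylor expansions}
Let $J_0,J_1,\dots$ be a partition of $\{1,\dots,n\}$ into possibly empty sets.
A \emph{type} is a finitely supported sequence $\bk=(k_i)_{i\ge0}$ of
nonnegative integers. We write $|\bk|=\sum_ik_i$, $\bk!=\prod_ik_i!$ and
\[
 \cM_\bk:=\Big\{\bnu\in\N_0^n:\ \sum_{j\in J_i}\nu_j=k_i\text{ for all }i\Big\}.
\]
The next lemma combines localization in the leading coordinates, as in
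\cite{CD}, with a dyadic block expansion, as in \cite{LZ}. All monomials of one
type are estimated together.

\begin{lemma}\label{lem:taylor}
Let $\epsilon,R>0$. For all $n\in\N$ and $S\ge1$ there are $k_*\in\N$, a
partition $(J_i)$, a set $\cT$ of types with $|\bk|<k_*$, and points
$c_\xi\in K_n$ and functions $\varphi_\xi$, $\xi\in\Xi$, with the following
properties. Each $\varphi_\xi$ is a product of at most $k_*$ univariate hat
functions with values in $[0,1]$. We have
\begin{equation}\label{eq:counts}
 2^{k_*}+|\Xi|+|\cT|\lesssim S^\epsilon,\qquad
 \max_{\bk\in\cT}|\cM_\bk|\lesssim S^{1+\epsilon}.
\end{equation}
Every $R$-smooth $F$ satisfies, with
$F_{\xi,\bnu}:=\partial^\bnu F(c_\xi)/\bnu!$,
\begin{equation}\label{eq:taylor}
 \sup_{x\in K_n}\Big\|F(x)-\sum_{\xi\in\Xi}\sum_{\bk\in\cT}\varphi_\xi(x)
 \sum_{\bnu\in\cM_\bk}(x-c_\xi)^\bnu F_{\xi,\bnu}\Big\|\lesssim S^{-\sigma_0}.
\end{equation}
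The constants do not depend on $n$, $S$, $F$ or the target space of $F$.
\end{lemma}
\begin{proof}
Choose $\varrho\in(0,1)$ with $\chi:=\varrho\sigma_0-(\gamma-1)>0$. For a small
$\zeta\in(0,\sigma_0)$ let
\[
 k_*:=1+\lceil\zeta\log_2S\rceil,\qquad d:=\lceil k_*^\varrho\rceil\le k_*,\qquad
 W:=\frac{\sigma_0}{\sigma_0-\zeta}\log_2S .
\]
Let $J_0$ consist of the indices $j\le d$, and $J_i$, $i\ge1$, of those with
$2^{i-1}d<j\le2^id$. Put $\omega(\bk):=\sum_iik_i$ and
$\cT:=\{\bk:|\bk|<k_*,\ \omega(\bk)\le W\}$.

With $\Delta:=d^{-\sigma_0-1/2}$, the functions
\[
 \varphi_\xi(x):=\prod_{j\in J_0}\max\{0,1-|x_j-\xi_j|/\Delta\},\qquad
 \xi\in\Delta\mathbb Z^{J_0},
\]
form a partition of unity. Let $\Xi$ be the set of those $\xi$ for which
$\varphi_\xi$ does not vanish identically on $K_n$. For $\xi\in\Xi$ choose
$c_\xi\in K_n$ supported in $J_0$ with $\varphi_\xi(c_\xi)>0$.

\textbf{Step 1.} We prove \eqref{eq:taylor}. It suffices to bound the error of
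the polynomial attached to $\xi$ at a point $x\in K_n$ with
$\varphi_\xi(x)>0$. Let $h=x-c_\xi$, and let $h^{(i)}$ be its restriction to
$J_i$. Then $\|h^{(0)}\|\le2\Delta\sqrt d$, and $h$ agrees with $x$ outside
$J_0$. By \eqref{eq:tail}, with $C_1:=2+2^{\sigma_0}C_K$,
\[
 \|h\|\le C_1d^{-\sigma_0},\qquad \|h^{(i)}\|\le C_1(2^id)^{-\sigma_0}\quad(i\ge0).
\]
For $1\le k\le k_*$ we have $d\ge k^\varrho$ and thus
$(k!)^{\gamma-1}d^{-\sigma_0k}\le k^{-\chi k}$. Since $K_n$ is convex, the
Taylor polynomial of degree $k_*-1$ at $c_\xi$ has error at most
\[
 (RC_1k_*^{-\chi})^{k_*}\lesssim2^{-\sigma_0k_*/\zeta}\le S^{-\sigma_0}.
\]
Its part of type $\bk$, with $k=|\bk|\ge1$, is
\[
 \sum_{\bnu\in\cM_\bk}h^\bnu F_{\xi,\bnu}
 =\frac1{\bk!}D^kF(c_\xi)[\underbrace{h^{(0)},\dots,h^{(0)}}_{k_0},
   \underbrace{h^{(1)},\dots,h^{(1)}}_{k_1},\dots],
\]
which has norm at most
$\frac{k!}{\bk!}(RC_1k^{-\chi})^k2^{-\sigma_0\omega(\bk)}$. The multinomial
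theorem gives
$\sum_{|\bk|=k}\frac{k!}{\bk!}2^{-\zeta\omega(\bk)}=(1-2^{-\zeta})^{-k}$. Hence
the types with $\omega(\bk)>W$ contribute at most
\[
 2^{-(\sigma_0-\zeta)W}\sum_{k\ge1}
 \Big(\frac{RC_1k^{-\chi}}{1-2^{-\zeta}}\Big)^k\lesssim S^{-\sigma_0}.
\]

\textbf{Step 2.} We prove \eqref{eq:counts}. Counting grid points, and summing
$2^{\zeta(W-\omega(\bk))}$ over all types with $k_0<k_*$, we find
\[
 |\Xi|\le(2C_K/\Delta+3)^d,\qquad
 |\cT|\le k_*2^{\zeta W}\prod_{i\ge1}(1-2^{-\zeta i})^{-1}.
\]
Let $u_i:=2^{-1-(1+\zeta)i}\le1/2$. Expansion of the geometric series and
$|J_i|\le2^id$ give
\[
 |\cM_\bk|\prod_iu_i^{k_i}\le\prod_i(1-u_i)^{-|J_i|}
 \le\exp\Big(2\sum_iu_i|J_i|\Big)\le\exp\Big(\frac d{1-2^{-\zeta}}\Big).
\]
So $|\cM_\bk|\le2^{k_*+(1+\zeta)W}\exp(d/(1-2^{-\zeta}))$ for $\bk\in\cT$. For
fixed $\zeta$ we have $d\log(2d)=o(\log S)$ as $S\to\infty$. Therefore
\eqref{eq:counts} holds once $\zeta$ is small enough in terms of $\epsilon$ and
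$\sigma_0$.
\end{proof}

\subsubsection{Digits and products}
We write $\{u\}:=u-\lfloor u\rfloor$. The following is the bit extraction of
\cite{BMM}.

\begin{lemma}\label{lem:digits}
For $\mu,Q\in\N$ there is a NN $(\mathsf b_0,\dots,\mathsf b_{\mu-1}):\R\to[0,1]^\mu$
of depth $O(\mu)$ and size $O(\mu^2)$ which returns the binary digits of
$\lfloor u\rfloor$ whenever $0\le u<2^\mu$ and $\{u\}\le1-1/Q$. The constants
are absolute.
\end{lemma}
\begin{proof}
The function $H(v)=\relu(Qv+1)-\relu(Qv)$ takes values in $[0,1]$. It equals
$1$ for $v\ge0$ and $0$ for $v\le-1/Q$. Starting from $u_\mu=u$, set
$\mathsf b_i=H(u_{i+1}-2^i)$ and $u_i=u_{i+1}-2^i\mathsf b_i$ for
$i=\mu-1,\dots,0$. Under the stated conditions no integer translate of $u$ lies
in $(-1/Q,0)$. By induction, $\mathsf b_i\in\{0,1\}$ and $0\le u_i<2^i$. Each
step has bounded depth and size $O(\mu)$, including the transport of earlier
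digits.
\end{proof}

The exceptional inputs will be handled by shifting. For every $u\in\R$,
\begin{equation}\label{eq:shift}
 \{u+\ell/Q\}>1-1/Q\quad\text{holds for at most one }\ell\in\{0,\dots,Q-1\}.
\end{equation}
We need products whose error is proportional to one of the factors. The number
of digits then does not depend on the length of the vectors that are
multiplied.

\begin{lemma}\label{lem:mult}
For $\lambda\in\N$ there is a NN $\mult$ of depth $O(\lambda)$ and size
$O(\lambda^2)$ with
\[
 |\mult(u,z)-uz|\le2^{-\lambda}|z|\qquad\text{for }|u|,|z|\le2^\lambda .
\]
A product of $k\le2^\lambda$ numbers in $[-1,1]$ can be computed up to an error
$k2^{-\lambda}$ with depth $O(k\lambda)$ and size $O(k\lambda^2+k^2\lambda)$.
\end{lemma}
\begin{proof}
Let $\mu=2\lambda+1$, and suppose first that $u,z\in[0,1]$. For $\ell=0,1,2$,
use Lemma~\ref{lem:digits} with $\mu+1$ digits and $Q=3$ to form
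\[
 \sum_{i=0}^{\mu}2^{i-\mu}\relu\big(z+\mathsf b_i(2^\mu u+\ell/3)-1\big).
\]
By \eqref{eq:shift}, for at least two values of $\ell$ this equals
$2^{-\mu}\lfloor2^\mu u+\ell/3\rfloor z$, which is within $2^{-\mu}z$ of $uz$.
The median of the three numbers, a NN of fixed size, has the same accuracy.

In general let $u'=(1+2^{-\lambda}u)/2$ and $z^\pm=2^{-\lambda}\relu(\pm z)$.
Then $uz=2^{2\lambda+1}(u'z^+-u'z^-)-2^\lambda z$. Approximating $u'z^\pm$ as
above gives an error of at most $2^{\lambda+1-\mu}|z|=2^{-\lambda}|z|$.

For $k$ factors $z_i$, iterate $\pi_i=\mult(\pi_{i-1},z_i)$ from $\pi_0=1$. Each
step increases the error by at most $2^{-\lambda}$, so that $|\pi_i|\le2$
throughout.
\end{proof}

\subsubsection{Matrix-vector products}
A large dense matrix can be applied, at all inputs, with fewer parameters than
it has entries.

\begin{proposition}\label{prop:matrix}
Let $L\ge2$ be a power of two, let $\lambda\in\N$ with $2^\lambda\ge L$, and
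let $\bA\in\R^{n_1\times n_2}$. There is a NN $\Phi_\bA$ with
\begin{equation}\label{eq:matrix}
 \|\Phi_\bA(z)-\bA z\|\le2^{-\lambda}\|\bA\|_F\|z\|\qquad\text{for all }z\in\R^{n_2}
\end{equation}
and, with absolute constants,
\[
 \dep(\Phi_\bA)\lesssim L\lambda,\qquad
 \size(\Phi_\bA)\lesssim\frac{(n_1+L^8)(n_2+L^2)}{L}\,\lambda^2 .
\]
\end{proposition}
\begin{proof}
In Steps 1--3 we assume that $n_1=L^8$ and $n_2=L^2$, and that all entries of
$\bA$ and $z$ lie in $[0,1]$. Put $y=\bA z$ and $\mu:=16\lambda+6$.

\textbf{Step 1.} We compute all but a few entries of $y$. Number the rows from
$0$ and divide them into $Q:=L^7$ consecutive groups of $L$ rows. Let
$\bar A_{ij}:=\lfloor2^\mu\bA_{ij}\rfloor$. Group $\ell\in\{0,\dots,Q-1\}$ uses
its own rounding of $z$, namely
\[
 z^\ell_j:=\sum_{i=0}^\mu2^i\,\mathsf b_i(2^\mu z_j+\ell/Q),
\]
with the network of Lemma~\ref{lem:digits} for $\mu+1$ digits and this $Q$. Call
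$\ell$ \emph{good} if $\{2^\mu z_j+\ell/Q\}\le1-1/Q$ for all $j$. By
\eqref{eq:shift}, at most $n_2=L^2$ groups fail to be good, whatever $z$ is.

Let $\mu':=2\mu+2\log_2L+1$. With at most $n_2$ weights we form the single
number
\[
 U_\ell:=\sum_{j}\Big(\sum_{i=0}^{L-1}2^{i\mu'}\bar A_{\ell L+i,j}\Big)z_j^\ell .
\]
Apply Lemma~\ref{lem:digits} with $L\mu'$ digits to $U_\ell$ and set
\[
 \tilde y_{\ell L+i}:=4^{-\mu}\sum_{k=0}^{\mu'-1}2^k\,\mathsf b_{i\mu'+k}(U_\ell),
 \qquad 0\le i<L .
\]
These values always lie in $[0,2L^2]$. If $\ell$ is good, then $z_j^\ell$ is an
integer in $[0,2^\mu]$ with $|z_j^\ell-2^\mu z_j|\le1$. The sums
$\sum_j\bar A_{\ell L+i,j}z_j^\ell$ are then integers in $[0,2^{\mu'})$. They are
therefore the digits of $U_\ell$ in base $2^{\mu'}$ and equal
$4^\mu\tilde y_{\ell L+i}$. It follows that
\begin{equation}\label{eq:sparse}
 \tilde y=y+v+v',\qquad |\supp v|\le L^3,\qquad\|v\|_\infty\le2L^2,\qquad
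 \|v'\|_\infty\le2L^22^{-\mu}.
\end{equation}
This part has depth $O(L\lambda)$ and size
$O(Q(n_2\mu^2+(L\mu')^2))=O(L^9\lambda^2)$.

\textbf{Step 2.} We compute a syndrome of the sparse error $v$. Let
$\mathbf H\in\{\pm1\}^{n_1\times n_1}$ be the Walsh--Hadamard matrix. Its
columns are orthogonal, and it is a product of $\log_2n_1$ matrices with $2n_1$
nonzero entries each. Draw $m:=\lceil64L^6\ln n_1\rceil$ rows independently and
uniformly. Let $\mathbf D$ be the diagonal matrix of their relative frequencies,
and let $\Gamma:=\mathbf H^\top\mathbf D\mathbf H$. Then $\Gamma_{ii}=1$, and each
off-diagonal entry is a mean of $m$ independent uniform signs. By Hoeffding's
inequality, its modulus exceeds $1/(4L^3)$ with probability at most
$2\exp(-m/(32L^6))\le2n_1^{-2}$. There are fewer than $n_1^2/2$ pairs $i<j$.
We may therefore fix $\mathbf D$ such that
\begin{equation}\label{eq:coherence}
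 |\Gamma_{ij}|\le\frac1{4L^3}\qquad(i\ne j).
\end{equation}
The matrix $\mathbf D\mathbf H\bA$ has at most $mn_2\lesssim L^8\log L$ nonzero
entries. Hence both $\Gamma$ and
$\Gamma\bA=\mathbf H^\top(\mathbf D\mathbf H\bA)$ are realized exactly by NNs of
size $O(L^8\log L)$ and depth $O(\log L)$. We transport $z$ past Step 1, at
cost $O(L^3\lambda)$, and compute
\[
 f:=\Gamma\tilde y-\Gamma\bA z=\Gamma v+\Gamma v',\qquad\text{where}\quad
 \|\Gamma v'\|_\infty\le\|v'\|_1\le\delta_*:=2L^{10}2^{-\mu}.
\]

\textbf{Step 3.} We remove $v$. Let
$\soft_\tau(u):=\relu(u-\tau)-\relu(-u-\tau)$, applied to each component.
Starting from $v^0=0$ and $\delta_0=2L^2$, define
\[
 \tau_k:=\delta_k/4+\delta_*,\qquad\delta_{k+1}:=2\tau_k,\qquad
 v^{k+1}:=\soft_{\tau_k}(v^k+f-\Gamma v^k).
\]
The thresholds do not depend on $z$. We claim that $\supp v^k\subseteq\supp v$
and $\|v^k-v\|_\infty\le\delta_k$. This holds for $k=0$. If it holds for $k$,
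then \eqref{eq:sparse} and \eqref{eq:coherence} give
\[
 \|v^k+f-\Gamma v^k-v\|_\infty
 =\|(I-\Gamma)(v^k-v)+\Gamma v'\|_\infty\le\tau_k .
\]
Thresholding thus annihilates the entries outside $\supp v$, and it moves the
others by at most $\tau_k$. This proves the claim for $k+1$. Since
$\delta_k\le2^{-k}\delta_0+4\delta_*$, the output $\tilde y-v^\mu$ satisfies
\[
 \|\tilde y-v^\mu-y\|_\infty\le12L^{10}2^{-\mu}.
\]
The $\mu$ iterations, including the transport of $f$ and $\tilde y$, have size
$O(\mu L^8\log L)$ and depth $O(\mu\log L)$. The totals remain
$O(L^9\lambda^2)$ and $O(L\lambda)$.

\textbf{Step 4.} We remove the restrictions. Keep $n_1=L^8$ and $n_2=L^2$, and
let $\bA\ne0$ be arbitrary. Scale $\bA$ by $\|\bA\|_F$ and split $\bA$ and $z$
into positive and negative parts. Four copies of the above construction yield a
NN $\Psi$ with $\|\Psi(z)-\bA z\|_\infty\le48L^{10}2^{-\mu}\|\bA\|_F$ on
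$[-1,1]^{n_2}$. Now compute $\|z\|_1$, carry it through all layers, and replace
each bias of $\Psi$ by the same multiple of $\|z\|_1$. By positive homogeneity
of $\relu$, the new network realizes $\|z\|_1\Psi(z/\|z\|_1)$, with value $0$
at $z=0$. Its Euclidean error is at most
\[
 48L^{10}2^{-\mu}\sqrt{n_1n_2}\,\|\bA\|_F\|z\|
 =48L^{15}2^{-\mu}\|\bA\|_F\|z\|\le2^{-\lambda}\|\bA\|_F\|z\| .
\]
Finally, pad a matrix of arbitrary shape with zeros and cut it into
$\lceil n_1/L^8\rceil\lceil n_2/L^2\rceil$ blocks $\bA^{(i,j)}$ of the above
shape. Run their networks, which have equal depth, in parallel and sum over
$j$. With $z^{(j)}$ denoting the blocks of $z$, the squared error is at most
\[
 4^{-\lambda}\sum_i\Big(\sum_j\|\bA^{(i,j)}\|_F\|z^{(j)}\|\Big)^2
 \le4^{-\lambda}\|\bA\|_F^2\|z\|^2 .
\]
Each block costs $O(L^9\lambda^2)$, which gives the bound on the size.
\end{proof}

\subsection{Proof in a particular case}\label{sec:particular}
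Let $F$ take values in $\R^{p\times q}$, equipped with the spectral norm. The
expansion \eqref{eq:taylor} then has about $pqS$ scalar coefficients. The next
proposition saves a fixed power of $\min\{p,q\}S$. It is essential for the
summation that the dependence on $\max\{p,q\}$ is linear, with no logarithm.

\begin{proposition}\label{prop:block}
Let $0<\vartheta\le1/16$ and $R\ge1$. Let $p,q,n\in\N$ with $n\le2q$, let
$S\ge1$, and put
\[
 \bar n:=\max\{p,q\},\qquad B:=\min\{p,q\}\,S .
\]
For every $\R^{p\times q}$-valued map $F$ which is $R$-smooth on $K_n$ there is
a NN $\Phi:\R^n\times\R^q\to\R^p$ with
\[
 \sup_{x\in K_n,\ \|z\|\le1}\|\Phi(x,z)-F(x)z\|\lesssim S^{-\sigma_0},\qquad
 \size(\Phi)\lesssim\bar nB^{1-\vartheta/2},\qquad
 \dep(\Phi)\lesssim B^{2\vartheta}.
\]
The constants do not depend on $p$, $q$, $n$, $S$ or $F$.
\end{proposition}
\begin{proof}
Apply Lemma~\ref{lem:taylor} with $\epsilon:=\vartheta/16$. Fix $\xi\in\Xi$ and
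$\bk\in\cT$ with $\cM_\bk\ne\emptyset$, and write $h=x-c_\xi$. We construct a
network for
\[
 y:=\varphi_\xi(x)\sum_{\bnu\in\cM_\bk}h^\bnu F_{\xi,\bnu}z,
\]
and then sum over the $O(B^{2\epsilon})$ pairs $(\xi,\bk)$.

\textbf{Step 1.} We reduce $y$ to a matrix-vector product. For a splitting
$\bk=\bk'+\bk''$ into types, let $\cM'=\cM_{\bk'}$ and $\cM''=\cM_{\bk''}$. The
number $m_\bnu$ of ways to write $\bnu\in\cM_\bk$ as $\bnu'+\bnu''$ with
$\bnu'\in\cM'$ and $\bnu''\in\cM''$ satisfies
$1\le m_\bnu\le\prod_j(1+\nu_j)\le2^{k_*}$. Thus
$|\cM'||\cM''|\lesssim S^{1+2\epsilon}$ by \eqref{eq:counts}. Define the block
matrix
\[
 \bA:=\Big(\frac{F_{\xi,\bnu'+\bnu''}}{m_{\bnu'+\bnu''}}\Big)_{\bnu''\in\cM'',\ \bnu'\in\cM'}
 \in\R^{n_1\times n_2},\qquad n_1=p|\cM''|,\quad n_2=q|\cM'| .
\]
With $u_{\bnu'}:=\varphi_\xi(x)h^{\bnu'}$ and $v_{\bnu''}:=h^{\bnu''}$, we obtain
$y$ in three stages:
\begin{equation}\label{eq:stages}
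 U:=(u_{\bnu'}z)_{\bnu'\in\cM'},\qquad
 V=(V_{\bnu''})_{\bnu''\in\cM''}:=\bA U,\qquad
 y=\sum_{\bnu''\in\cM''}v_{\bnu''}V_{\bnu''}.
\end{equation}
We claim that the splitting can be chosen such that
\begin{equation}\label{eq:balance}
 n_1n_2\lesssim\bar nB^{1+2\epsilon},\qquad
 n_1+n_2\lesssim\bar nB^{1/2+2\epsilon}.
\end{equation}
The first bound always holds, because $pqS=\bar nB$. For the second, increase
$\bk'$ from $0$ to $\bk$ by one unit at a time. Each step multiplies $|\cM'|$
by at most $n\le2\bar n$. Take the last $\bk'$ with $n_2\le2\bar nB^{1/2}$; this
inequality holds for $\bk'=0$. If $\bk'=\bk$, then $n_1=p$. Otherwise
$2\bar nn_2>2\bar nB^{1/2}$, and the first bound gives
$n_1\lesssim\bar nB^{1/2+2\epsilon}$.

\textbf{Step 2.} We choose the precision. Since
$\|F_{\xi,\bnu}\|\le R^{k_*}(k_*!)^\gamma$, we have
\[
 \|\bA\|_F^2\le|\cM'||\cM''|\min\{p,q\}\,R^{2k_*}(k_*!)^{2\gamma}.
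\]
Let $L$ be the power of two with $2B^\vartheta\le L<4B^\vartheta$. As
$k_*\lesssim\log(2B)$, there is a number $Z\ge2$, common to all pairs
$(\xi,\bk)$, with $\log Z\lesssim\log^2(2B)$ and
\[
 \max\big\{|\cM'|,\ |\cM''|,\ |\Xi||\cT|,\ S^{\sigma_0},\ 2k_*,\
 (2C_K)^{k_*},\ L,\ \|\bA\|_F\big\}\le Z .
\]
Set $\lambda:=\lceil\log_2(8Z^8)\rceil\lesssim\log^2(2B)$. This bound does not
involve $\bar n$.

Hat functions are NNs of fixed size, and $|h_j|\le2C_K$. So each $u_{\bnu'}$ and
$v_{\bnu''}$ is a constant of modulus at most $Z$ times a product of at most
$2k_*$ exactly computable numbers in $[-1,1]$. Lemma~\ref{lem:mult} provides
approximations $\tilde u_{\bnu'}$ and $\tilde v_{\bnu''}$ with error at most
$Z^22^{-\lambda}$. We replace \eqref{eq:stages} by
\[
 \tilde U_{\bnu',j}:=\mult(\tilde u_{\bnu'},z_j),\qquad
 \tilde V:=\Phi_\bA(\tilde U),\qquad
 \tilde y_i:=\sum_{\bnu''}\mult(\tilde v_{\bnu''},\tilde V_{\bnu'',i}),
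\]
with $\Phi_\bA$ from Proposition~\ref{prop:matrix}. We have $\|U\|\le Z^2$,
$\|V\|\le Z^3$ and $|\tilde U_{\bnu',j}-U_{\bnu',j}|\le2Z^22^{-\lambda}|z_j|$.
Successively,
\[
 \|\tilde U-U\|\le2Z^32^{-\lambda},\qquad\|\tilde U\|\le2Z^2,\qquad
 \|\tilde V-V\|\le4Z^42^{-\lambda},\qquad\|\tilde V\|\le2Z^3 .
\]
In particular, all arguments of $\mult$ are bounded by $2^\lambda$, and
\[
 \|\tilde y-y\|\le\sum_{\bnu''}\Big(2Z^22^{-\lambda}\|\tilde V_{\bnu''}\|
 +Z\|\tilde V_{\bnu''}-V_{\bnu''}\|\Big)\le8Z^62^{-\lambda}\le Z^{-2}.
\]
The sum of these errors over $(\xi,\bk)$ is at most
$Z^{-1}\le S^{-\sigma_0}$. Together with \eqref{eq:taylor}, this proves the
error bound.

\textbf{Step 3.} We count parameters. The network for one pair has depth
$O(L\lambda^2)=O(B^{2\vartheta})$. Apart from $\Phi_\bA$, it computes
$O(n_1+n_2)$ scalar products of size $O(\lambda^3)$ each, and it transports
$O(n_1+n_2)$ values. The latter also accounts for padding the $p$ outputs to a
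depth common to all pairs. By Proposition~\ref{prop:matrix} and
\eqref{eq:balance}, the size for one pair is bounded by a multiple of
\[
 \lambda^3\Big(\frac{n_1n_2}L+(n_1+n_2)L^7+L^9\Big)
 \lesssim\lambda^3\bar n\big(B^{1+2\epsilon-\vartheta}
 +B^{1/2+2\epsilon+7\vartheta}+B^{9\vartheta}\big).
\]
The first term dominates because $\vartheta\le1/16$. Summing over the pairs
gives the size $O(\lambda^3\bar nB^{1+4\epsilon-\vartheta})$. This is
$O(\bar nB^{1-\vartheta/2})$, since $4\epsilon=\vartheta/4$ and
$\lambda^3\lesssim B^{\vartheta/4}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} in the general case}\label{sec:general}
By scaling we may assume $M=1$. Let $\vartheta:=\min\{\theta/3,1/16\}$ and
$c:=\vartheta/2$. Choose
\[
 0<\kappa_-<\kappa<\kappa_+<(1+c)\kappa_-,\qquad
 \max\{\kappa_-,\gamma-1\}<\sigma_0<\sigma .
\]
Let $\varepsilon_n:=e_n$ for the first assertion of the theorem, and
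$\varepsilon_n:=n^{-\kappa+\delta}$ for the second. In both cases
Lemma~\ref{lem:weights} gives
\begin{equation}\label{eq:eps}
 e_n\lesssim n^{-\kappa_-},\qquad
 e_n\lesssim\varepsilon_n\lesssim(N/n)^{\kappa_+}\varepsilon_N\quad(n\le N).
\end{equation}
It suffices to construct networks of size at most $C'N$ for a constant $C'\ge1$.
Indeed, by \eqref{eq:eps} we may then replace $N$ by $\lfloor N/C'\rfloor$, and
use the zero network when $N<C'$.

\textbf{Step 1.} We decompose the coefficient map $g:=\cA\circ\cG\circ\cS$. For
$a\in\cK$ we have $\cG(a)=\cD g(\cE a)$ and $\cE a\in K$. It is therefore enough
to approximate $g$ in $\ell^2$, uniformly on $K$. With
$R_1:=\max\{1,R\|\cS\|\}$, Assumption~\ref{ass} implies
\begin{equation}\label{eq:g}
 \|(I-P_{j-1})D^kg(x)\|\le w_j^tR_1^k(k!)^\gamma,\qquad x\in K,\ j\ge1,\ k\ge0 .
\end{equation}
Let $2^J\le N<2^{J+1}$ and $P:=P_{2^{J+1}-1}$. The cases $k=0$ and $k=1$ of
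\eqref{eq:g} yield
\begin{equation}\label{eq:trunc}
 \|g(x)-Pg(Px)\|\le w_{2^{J+1}}^t+w_1^tR_1\alpha_{2^{J+1}}\lesssim\varepsilon_N .
\end{equation}
Telescoping over the input blocks, we get
\begin{equation}\label{eq:telescope}
 \begin{aligned}
 Pg(Px)&=Pg(0)+\sum_{l,m=0}^JF_{l,m}(x)\,\Pi_mx,\\
 F_{l,m}(x)&:=\int_0^1\Pi_l\,Dg(P_{2^m-1}x+u\Pi_mx)\,\Pi_m\,\mathrm du .
 \end{aligned}
\end{equation}
Here $F_{l,m}(x)$ is a $2^l\times2^m$ matrix which depends on the first
$2^{m+1}-1$ coordinates of $x$. The maps $P_{2^m-1}+u\Pi_m$ are contractions
which leave $K$ invariant. So $F_{l,m}$ is smooth near $K_{2^{m+1}-1}$, and on
that set \eqref{eq:g} gives
\[
 \|D^kF_{l,m}(x)\|\le w_{2^l}^tR_1^{k+1}((k+1)!)^\gamma
 \le R_1w_{2^l}^t\,(2^\gamma R_1)^k(k!)^\gamma .
\]
Thus $F_{l,m}/(R_1w_{2^l}^t)$ is $2^\gamma R_1$-smooth. Moreover,
$z:=\Pi_mx/\alpha_{2^m}$ satisfies $\|z\|\le1$.

\textbf{Step 2.} We distribute the accuracy. To a pair $(l,m)$ attach
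\[
 i:=J-\max\{l,m\},\qquad j:=\min\{l,m\}.
\]
Each $(i,j)$ arises from at most two pairs. By \eqref{eq:eps},
\begin{equation}\label{eq:term}
 \|F_{l,m}(x)\Pi_mx\|\lesssim w_{2^l}^t\alpha_{2^m}\le e_{2^{J-i}}\,e_{2^j}
 \lesssim\varepsilon_N2^{\kappa_+i-\kappa_-j}.
\end{equation}
We drop the terms with $j>(1+c)i$. For fixed $i$, their norms sum to
$O(\varepsilon_N2^{-\omega i})$, where $\omega:=(1+c)\kappa_--\kappa_+>0$.

To each remaining term, normalized as in Step 1, we apply
Proposition~\ref{prop:block} with
\[
 p=2^l,\qquad q=2^m,\qquad S=2^{(1+c)i-j},\qquad\text{so that}\quad
 \bar n=2^{J-i},\quad B=2^{(1+c)i}.
\]
Since $\sigma_0>\kappa_-$, the error for this term is at most a multiple of
\[
 w_{2^l}^t\alpha_{2^m}S^{-\kappa_-}\lesssim\varepsilon_N2^{-\omega i},
\]
by \eqref{eq:term}. There are $O(i+1)$ remaining terms for each $i$. In view of
\eqref{eq:trunc} and \eqref{eq:telescope}, the total error is bounded by a
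multiple of
\[
 \varepsilon_N+\varepsilon_N\sum_{i\ge0}(i+1)2^{-\omega i}\lesssim\varepsilon_N .
\]

\textbf{Step 3.} We assemble the network. The network for one term has size
$O(\bar nB^{1-c})=O(2^{J-c^2i})$, which includes the $O(2^m)$ weights needed to
form its input $(x,z)$. These sizes sum to
\[
 O\Big(2^J\sum_{i\ge0}(i+1)2^{-c^2i}\Big)=O(N).
\]
The largest depth is $D\lesssim N^{2\vartheta(1+c)}\le N^{3\vartheta}\le N^\theta$.
It remains to bring all networks to depth $D$, and we do this on the narrower
side. If $m\le l$, we insert identity layers for the $2^{m+1}-1$ inputs.
Otherwise we insert them for the $2^l$ outputs. Either way the cost is
$O(2^jD)$. For a term that was kept,
$2j\le(J-i)+(1+c)i\le(1+c)J$. All identity layers together therefore have size
\[
 O\big((J+1)^2N^{(1+c)/2+3\vartheta}\big)=O(N),
\]
because $(1+c)/2+3\vartheta<1$. We run the networks in parallel, add their
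outputs, and add $Pg(0)$ by means of fewer than $2N$ biases. This proves
Theorem~\ref{thm:main}. \qed

\medskip
Corollary~\ref{cor:main} follows from Lemma~\ref{lem:hol} and
$e_N\simeq N^{-\kappa}$.

\section{Proofs of Theorem~\ref{thm:lower} and Theorem~\ref{thm:spectral}}\label{sec:lower}
In this section $\cE$ and $\cD$ are isomorphisms, $\cE\cK=K$, and
$\|\eta_1\|_{\cY^t}=w_1^{-t}$.

\subsection{Proof of Theorem~\ref{thm:lower}}
The upper bound follows from Lemma~\ref{lem:hol} and Theorem~\ref{thm:main}. For
the lower bound we use only that a NN of size at most $N$ depends on at most
$N$ input coordinates and has at most $N$ nonzero output coordinates.

The constant map with value $Mw_{2N}^t(2N)^{-1/2}\sum_{j\le2N}\eta_j$ belongs to
$\cH$. Every such NN omits at least $N$ of these $2N$ coefficients. Its error
is thus at least a multiple of $w_{2N}^t\simeq w_N^t$.

For the inputs, define $v\in K$ as follows. For the cube, let $v_j=rw_j^s$ for
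$j>N$. For the ball, let $v_j=rw_{3N}^s(2N)^{-1/2}$ for $N<j\le3N$. All other
entries are zero. Then $\|v\|\le\alpha_N$. If $v'$ arises from $v$ by setting at
most $N$ entries to zero, then $v'\in K$, and
$\|v'\|\ge\alpha_{3N}/\sqrt2\gtrsim\alpha_N$ by Lemma~\ref{lem:weights}. Since
$O_\C$ is bounded, the linear map
\[
 \cG(a):=c_0\|v\|^{-1}\langle\cE a,v\rangle\,\eta_1
\]
belongs to $\cH$ for some $c_0>0$ independent of $N$. Given $\Phi$, obtain $v'$
by deleting the coordinates on which $\Phi$ depends. Then $\Phi(v')=\Phi(0)$,
whereas
\[
 \|\cG(\cS v')-\cG(0)\|_\cY=c_0\|\eta_1\|_\cY\frac{\|v'\|^2}{\|v\|}\gtrsim\alpha_N .
\]
The error at one of the inputs $0$ and $\cS v'$ is therefore at least a
multiple of $\alpha_N$. \qed

\subsection{Proof of Theorem~\ref{thm:spectral}}
\textbf{Step 1.} We claim that there are $c_0>0$ and subspaces
$E_l\subseteq\R^{I_l}$ of dimension $2^{l-1}$, $l\ge1$, with orthogonal
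projections $Q_l:\ell^2\to E_l$, such that the following holds. For every
$u=(u_l)_{l\ge1}$ in the unit ball of $\bigoplus_lE_l$ there is $x\in K$ with
\begin{equation}\label{eq:lift}
 Q_lx=c_02^{-\sigma l}u_l\qquad\text{for all }l\ge1 .
\end{equation}
For the ball, any subspaces will do, with $x=c_0\sum_l2^{-\sigma l}u_l$. For the
cube we use Kashin's theorem \cite{Kas}: there is an absolute constant $c_1>0$
such that, for each even $m$, some subspace $E\subset\R^m$ of dimension $m/2$
satisfies $\|v\|_1\ge c_1\sqrt m\,\|v\|$ for all $v\in E$. The orthogonal
projection of $[-1,1]^m$ onto $E$ has support function $\|\cdot\|_1$ on $E$.
Hence it contains the ball of radius $c_1\sqrt m$ in $E$. We apply this with
$m=2^l$ in each block. Since $w_j^s\simeq2^{-sl}$ on $I_l$, we obtain
\eqref{eq:lift}.

\textbf{Step 2.} We place a ball of large dimension in $\cH$. Fix $k\in\N$ with
$\sigma(k-1)\ge b$. For $J\in\N$ consider the polynomials
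\[
 T(u)=\sum_{\substack{1\le l_1<\dots<l_k\\ l_1+\dots+l_k=J}}
 T_{l_1,\dots,l_k}(u_{l_1},\dots,u_{l_k}),
\]
with arbitrary real $k$-linear forms $T_{l_1,\dots,l_k}$ on
$E_{l_1}\times\dots\times E_{l_k}$. Let $\|T\|$ be the supremum of $|T|$ on the
real unit ball. Let $V_J$ be the space of the maps
$\cG_T(a):=T((Q_l\cE a)_l)\,\eta_1$. By \eqref{eq:lift} and multilinearity,
\[
 \|\cG_T\|_\cK\ge c_0^k2^{-\sigma J}\|\eta_1\|_\cY\|T\| .
\]
In particular $T\mapsto\cG_T|_\cK$ is injective. Each tuple $(l_1,\dots,l_k)$
contributes $2^{J-k}$ dimensions, so $\dim V_J\simeq2^JJ^{k-1}$ for large $J$.
Polarization and the boundedness of $O_\C$ give
$\sup_{a\in O_\C}\|\cG_T(a)\|_{\cY^t_\C}\lesssim\|T\|$, with a constant that
depends on $k$ but not on $J$. Hence $\cH$ contains the ball $\mathcal B$ of
$(V_J,\|\cdot\|_\cK)$ with centre $0$ and radius $\rho:=c_22^{-\sigma J}$, for
some $c_2>0$ independent of $J$.

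\textbf{Step 3.} We compare volumes. By monotonicity it suffices to treat large
$n$. Choose the least $J$ with $\dim V_J\ge6n$. Then
$2^J\simeq n(\log n)^{1-k}$, and so $\rho\gtrsim n^{-\sigma}(\log n)^b$.

Suppose that each element of $\mathcal B$ is within distance $\rho/8$ of an
element of $\Sigma$. The latter has norm at most $9\rho/8$. In a normed space of
dimension at most $n$, the ball of this radius is covered by $19^n$ balls of
radius $\rho/8$. Thus $\mathcal B$ is covered by $38^n$ balls of radius $\rho/4$,
and hence by $38^n$ balls of radius $\rho/2$ with centres in $V_J$. Comparing
volumes in $V_J$ gives $38^n\ge2^{\dim V_J}\ge64^n$, which is false. So some
$\cG\in\mathcal B\subset\cH$ has distance at least $\rho/8$ from $\Sigma$. \qed

\section{Example: diffusion equation on the torus}\label{sec:example}
We revisit the first example of \cite{HSZ}. Let $\bar a,f\in C^\infty(\bbT^d)$,
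where $f$ has mean zero. If $\bar a+a$ is continuous and positive, let $\cG(a)$
be the mean-free solution $u$ of
\[
 -\nabla\cdot((\bar a+a)\nabla u)=f\qquad\text{on }\bbT^d .
\]
We take $\cX=H^{s_0}(\bbT^d)$ and $\cY=H^{t_0}(\bbT^d)$ with their real
orthonormal Fourier bases, ordered by frequency. The mode with index
$\boldsymbol j$ has weight $\max\{1,|\boldsymbol j|\}^{-d}$. Then
$w_j\simeq1/j$, $\cX^s=H^{s_0+sd}$ and $\cY^t=H^{t_0+td}$.

\begin{proposition}\label{prop:torus}
Let $t_0\in[0,1]$ and $\beta>d+1-t_0$, and put $s_0:=(\beta+t_0-1)/2$. Assume
that $\bar a+a>0$ for all $a\in B_r(H^\beta(\bbT^d))$. Then there are ReLU NNs
$\Phi_N$ of size at most $N$ with
\[
 \sup_{a\in B_r(H^\beta(\bbT^d))}\|\cG(a)-\cD(\Phi_N(\cE a))\|_{H^{t_0}}
 \lesssim N^{-\frac{\beta+1-t_0}{2d}} .
\]
\end{proposition}
\begin{proof}
Let $s=t=(\beta+1-t_0)/(2d)$, so that $\cX^s=H^\beta$ and $\cY^t=H^{s_0+1}$.
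Since $s_0>d/2$, multiplication is bounded from $H^{s_0}\times H^{\tau}$ to
$H^\tau$ for $|\tau|\le s_0$. Hence $b\mapsto\mathcal L_b:=-\nabla\cdot(b\nabla\,\cdot\,)$
is a bounded linear map from $H^{s_0}$ to the bounded operators
$H^{s_0+1}\to H^{s_0-1}$.

If $b\in H^{s_0}$ is positive, then $1/b\in H^{s_0}$, and $b(1-\Delta)$ is an
isomorphism between these two spaces. It differs from $\mathcal L_b$ by
$u\mapsto bu+\nabla b\cdot\nabla u$. This operator is compact for smooth $b$,
and by density for all $b\in H^{s_0}$. So $\mathcal L_b$ is Fredholm of index
zero. Its kernel consists of the constants, and its range has mean zero. It is
therefore an isomorphism between the mean-free subspaces.

The ball $B_r(H^\beta)$ is compact in $H^{s_0}$. By the Neumann series,
$a\mapsto\mathcal L_{\bar a+a}^{-1}f$ is holomorphic and bounded in
$H^{s_0+1}_\C$ on a complex neighbourhood of this ball. Now apply
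Corollary~\ref{cor:main}.
\end{proof}

For $\beta>3d/2+1-t_0$, the exponent obtained in \cite{HSZ} is
$\frac{\beta+1-t_0}{2d}-\frac34-\delta$. Of the gain of $3/4$, the amount $1/2$
is due to Theorem~\ref{thm:main}. The remaining $1/4$ comes from using Sobolev
regularity in place of Schauder estimates.

\section{Concluding remarks and further developments}\label{sec:concl}
For holomorphic maps between Hilbert scales with regular weights, the
worst-case error of ReLU surrogates of size $N$ is of the order of the
truncation error of the encoder and the decoder. The lower bound in
Theorem~\ref{thm:lower} uses only constant and linear maps, and it does not
depend on the activation function. So the whole holomorphic class is no harder
to express than its affine members, and no other activation improves the order
within this architecture.

These are statements about expressivity. The construction uses weights of high
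precision, which Theorem~\ref{thm:spectral} shows to be unavoidable for
$t\ge\sigma$, and it does not provide a stable training method. The results
answer the question of \cite[Rmk.~2.3]{HWZ} for the uniform error in terms of
network size. They do not address statistical rates, nor the exact order of the
mean-square error. We also have not determined the smallest depth at which the
order $e_N$ can be reached.

\end{document}
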